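# The systematic error of least squares tomography for many qubits with white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of Pauli tomography show that least squares (χ²) reconstruction underestimates the fidelity far more than maximum likelihood, although both obey the same positivity constraint. We determine this error in the limit of many qubits. Let an $n$-qubit target of weight $F$ be mixed with white noise and measured $t\,2^n$ times per setting. For GHZ states and for a class of ground states that includes W, Dicke, cluster and product states, the least squares fidelity approaches $F/[F+\sqrt{(1-F)^2+(1-F)/t}\,]$. It thus tends to zero at any fixed number of repetitions. For the same class of ground states, maximum likelihood gives the correct limit from a single repetition per setting, and other physical fits overestimate the fidelity. In this regime the error is caused by the weighting of the counts.

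---

*Introduction.*—The fidelity quoted for a multiqubit experiment is often computed from a density matrix that has been fitted to the counts of all local Pauli measurements. The two customary fits are maximum likelihood (ML) [1] and least squares (LS) with the predicted probabilities as variances [2]. Since LS derives from a Gaussian approximation of the likelihood, the choice between them is easily regarded as a matter of convenience.

Schwemmer *et al.* [3] found otherwise. For a four-qubit Greenberger-Horne-Zeilinger (GHZ) state of fidelity $0.8$ and 100 repetitions per setting, their simulations gave $0.788$ for ML and $0.749$ for LS, and the deviations grew with the number of qubits. They also proved that every scheme with physical output is biased. Later work debated the importance of this bias [4], analyzed the effect of the boundary of the state space [5–7], and gave error bounds for projected linear inversion [8]. However, a constraint that is common to ML and LS does not by itself explain why they differ, nor where the growth ends.

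In this Letter we ask what the reconstructed fidelity converges to when qubits are added. For white noise and the usual target states we answer this with a closed formula. Its classical ingredient is known: a χ² fit of a constant Poisson rate returns the root mean square of the counts, which is too large by about half a count per bin [9, 10]. Low counts are also known to invalidate χ² tests in tomography [11]. The bias calculations of Refs. [9, 10] concern a few parameters. Here $4^n-1$ constrained parameters are fitted, possibly to only $3^n$ events, whereas learning a general state in this way takes about $10^n$ events [12]. To our knowledge, the limiting fidelity of these fits has not been determined before.

*Reconstruction schemes.*—Let $d=2^n$ and

$$\varrho_0=F|\psi\rangle\langle\psi|+q\,\mathbb 1/d,\qquad q=1-F,$$

with $0<F<1$ fixed. The true fidelity is $F+q/d$. Each of the $3^n$ Pauli settings $s$ is measured $N_s$ times, so that

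$$t=N_s/d$$

is the average number of counts per outcome. We write $M^s_r$ for the projector of outcome $r$, $f^s_r$ for its frequency, and $P^s_\varrho(r)=\operatorname{tr}(\varrho M_r^s)$.

Both ML and LS belong to the family of power divergence fits [13]. For $\alpha>0$, let $\hat\varrho_\alpha$ be any density operator that minimizes

$$\sum_{r,s}(f^s_r)^\alpha\,\ell[P^s_\varrho(r)],\qquad 
\ell(y)=\begin{cases}y^{1-\alpha}/(\alpha-1),&\alpha\ne1,\\ -\log y,&\alpha=1,\end{cases}\tag{1}$$

where terms with $f_r^s=0$ are omitted. Then $\alpha=1$ is ML and $\alpha=1/2$ is the Hellinger fit. Since $\sum(f-P)^2/P=\sum f^2/P-3^n$, the case $\alpha=2$ is LS as used in Ref. [3]. We study $\hat F_\alpha=\langle\psi|\hat\varrho_\alpha|\psi\rangle$.

We call $H=\sum_\Gamma a_\Gamma\Gamma$ a *few-body Hamiltonian* if the following hold with constants independent of $n$:

- The $\Gamma\neq\mathbb 1$ are Pauli strings of bounded weight $|\Gamma|$.
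- The $|a_\Gamma|$ of the strings acting on any one qubit have a bounded sum.
- The ground energy obeys $E_0\le-n/C$, and the gap above it obeys $\Delta\ge n^{-C}$.

A *few-body ground state* is the unique ground state of such an $H$. Product and cluster states are examples, with $H$ equal to minus the sum of their local stabilizing operators. So are the W state and all Dicke states, with $H$ the traceless part of $[(J_z-M)^2-\vec J^{\,2}]/n$. Here $\vec J$ is the total spin, $M$ is the value of $J_z$ in the target, $E_0\le -n/4$ and $\Delta=1/n$.

*The fidelity for many qubits.*—Define

$$\Lambda(F,t)=\frac{F}{F+\sqrt{q^2+q/t}}.\tag{2}$$

**Theorem 1.** *Let $\psi$ be a few-body ground state and let $n\to\infty$.*

*(a) Uniformly in $N_s\ge1$, and faster than any inverse power of $n$,*

$$\mathbb E|\hat F_{\rm LS}-\Lambda(F,t)|\to0,\qquad \mathbb E|\hat F_{\rm ML}-F|\to0 .$$

*(b) If $t\to\tau\in(0,\infty)$, then for every $\alpha>0$, in mean,*

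$$\hat F_\alpha\to\frac{F\tau}{F\tau+(\mathbb E\,\mathsf c^\alpha)^{1/\alpha}},\tag{3}$$

*where $\mathsf c$ is a Poisson variable with mean $q\tau$.*

The GHZ state needs a separate treatment, because its coherence shows up in exponentially few of the settings.

**Theorem 2.** *For the GHZ state, $\mathbb E|\hat F_{\rm LS}-\Lambda(F,t)|\to0$ uniformly in $N_s\ge1$. If $N_s\ge A^n$ for a constant $A>3/2$, then also $\mathbb E|\hat F_{\rm ML}-F|\to0$.*

The limit (3) is strictly decreasing in $\alpha$ and equals $F$ at $\alpha=1$. Hence ML is the only member of the family with the correct limit, and every fit with $\alpha<1$ *overestimates* the fidelity. For LS the fidelity tends to zero whenever $N_s/2^n\to0$, however small the fixed noise weight $q$ may be. A GHZ state with $F>1/2$ drops below the entanglement threshold $1/2$ once $t<q/(2F-1)$.

Equation (2) also accounts for the LS values of Ref. [3], where $t=6.25$:

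| LS fidelity | Simulation [3] | Formula with $F=0.8$ |
|---|---|---|
| original data | $0.749$ | $\Lambda(F,t)=0.749$ |
| non-parametric bootstrap | $0.714$ | $\Lambda(F,t/2)=0.713$ |
| parametric bootstrap | $0.700$ | $\Lambda(\Lambda(F,t),t)=0.700$ |

The formula in the second row is proved in SM 5. The third row merely iterates Eq. (2) and is a heuristic. No parameter has been adjusted, but our theorems do not control the corrections at $n=4$, and the agreement in the last digit is partly accidental. For instance, inserting the exact weight $0.787$ and adding $(1-\Lambda)/16$ gives $0.752$ in the first row.

*What is actually fitted.*—Write $x=(s,r)$. Let $\langle\cdot\rangle$ be the uniform average over all $6^n$ pairs, and $\langle\cdot\rangle_S$ the average over those with $s$ in a set $S$. The function $p_\varrho(x)=d\,P^s_\varrho(r)$ has average one in each setting. For the target, the true state and the estimate we call it $p_\psi$, $p_0=q+Fp_\psi$ and $\hat p$.

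The count $c_x$ is binomial with mean $tp_0(x)$. For a binomial variable $c$ with $N_s$ trials and mean $tz$, put

$$h(z)=(\mathbb E\,c^\alpha)^{1/\alpha}/t .$$

For ML we have $h(z)=z$, whereas for LS

$$h(z)=\sqrt{\theta z^2+z/t},\qquad\theta=1-1/N_s.\tag{4}$$

With the weights $\xi_x=c_x^\alpha/\mathbb Ec_x^\alpha$, which have mean one, minimizing (1) is the same as minimizing

$$\Phi(\varrho)=\langle\xi\,h(p_0)^\alpha\,\ell(p_\varrho)\rangle .$$

From now on $n$ is large, and either $\alpha\in\{1,2\}$ or $t$ stays in a compact subset of $(0,\infty)$. Constants $C$ may depend on $F$, $\alpha$, this subset and the constants of $H$, but not on $n$ or $N_s$. The symbol $\tilde O$ hides polynomial factors in $n$. *Negligible* means smaller than every inverse power of $n$.

We use the divergence $D(u,v)=u^\alpha[\ell(v)-\ell(u)]+v-u$. It is homogeneous of degree one. The function $D(1,v)$ vanishes only at $v=1$, does so quadratically, and grows linearly for large $v$. Therefore

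$$D(u,v)\ge\frac{(u-v)^2}{C(u+v)} .\tag{5}$$

For $\alpha=2$ one has $D=(u-v)^2/v$. For any $\alpha$, $D\le C(u-v)^2/v$ as long as $u/v$ is bounded above and below. For every positive function $\pi$,

$$\Phi(\varrho)=\big\langle\xi\lambda\,[D(\pi,p_\varrho)-p_\varrho]\big\rangle+\text{const},\qquad\lambda=[h(p_0)/\pi]^\alpha ,\tag{6}$$

where the constant does not depend on $\varrho$. The statistical fluctuations are controlled by the following lemma, proved in SM 1.

**Lemma.** *Suppose that $\omega_S=\sqrt{(1+1/t)/|S|}$ is exponentially small in $n$. Let $g$ and $\pi$ be functions chosen independently of the data, with $|g|\le C$ and $0<\pi\le Cp_0$. Then*

$$\mathbb E\sup_\varrho|\langle(\xi-1)g\,p_\varrho\rangle_S|+\mathbb E|\langle(\xi-1)g\,\pi\rangle_S|=\tilde O(\omega_S),\tag{7}$$

$$\mathbb E|\langle g(\hat p-\pi)\rangle_S|\le C\sqrt{\mathbb E\langle\xi D(\pi,\hat p)\rangle_S}+\tilde O(\omega_S).\tag{8}$$

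For the set of all settings we write $\omega$, and $\omega^2\le2(2/3)^n$ for every $N_s\geq 1$. The usual basic inequality of M-estimation [14] now shows that the fit aims at

$$p_*=h(p_0)/\langle h(p_0)\rangle$$

in place of $p_0$.

**Proposition.** *For every pure target, every fixed state $\varrho$ and every fixed $g$ with $|g|\le1$,*

$$\mathbb E|\langle g(\hat p-p_*)\rangle|\le C\sqrt{\langle D(p_*,p_\varrho)\rangle}+\tilde O\big((2/3)^{n/4}\big).$$

*Proof.* For $\pi=p_*$ the function $\lambda$ in Eq. (6) is constant. Thus $\Phi(\hat\varrho)\le\Phi(\varrho)$ and $\langle\hat p\rangle=\langle p_\varrho\rangle$ give

$$\langle\xi D(p_*,\hat p)\rangle\le\langle\xi D(p_*,p_\varrho)\rangle+\langle(\xi-1)(\hat p-p_\varrho)\rangle .$$

Take expectations and use Eq. (7). Since $p_*\le Cp_0$ (SM 2), Eq. (8) yields the claim. ∎

*Proof of Theorem 1.* We allow $\psi$ to be any ground state of a few-body Hamiltonian and denote the ground space projector by $\Pi$. Put

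$$b=h(q),\qquad\eta=\frac F{F+b},\qquad\varrho_\eta=\eta|\psi\rangle\langle\psi|+(1-\eta)\frac{\mathbb 1}d ,$$

and let $p_\eta=p_{\varrho_\eta}\le Cp_0$. We need two facts. First, signal and background are nearly additive in $h$ (SM 2):

$$|h(q+z)-b-z|\le C(1+b)\sqrt z .\tag{9}$$

Second, they occupy nearly disjoint sets of outcomes (SM 3): for every fixed integer $m$,

$$\kappa:=\langle\sqrt{p_\psi}\rangle=O(n^{-m}),\qquad \operatorname{tr}(H^{2m})/d=O(n^m).\tag{10}$$

Inserting $z=Fp_\psi$ in Eq. (9) gives $h(p_0)=(F+b)[p_\eta+O(\sqrt{p_\psi})]$. After normalization,

$$|p_*-p_\eta|\le C(\sqrt{p_\psi}+\kappa p_0).$$

Apply the Proposition to $\varrho=(1-\delta)\varrho_\eta+\delta\varrho_0$ with $\delta=\sqrt\kappa$. For $\alpha\ne2$ the ratio $p_*/p_\varrho$ is bounded above and below (SM 2). Hence in all cases

$$\langle D(p_*,p_\varrho)\rangle\le C\Big\langle\frac{p_\psi+\delta^2p_0^2}{\delta p_0}\Big\rangle\le C\sqrt\kappa ,$$

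where we used $p_0\ge2\sqrt{qFp_\psi}$. Since also $\langle|p_*-p_\eta|\rangle\le C\kappa$, the quantity $\mathbb E|\langle g(\hat p-p_\eta)\rangle|$ is negligible for every polynomially bounded $g$.

To pass to the fidelity, we multiply the energy witness of Ref. [15] by a filter that suppresses the noise:

$$O_+=(H/E_0)^{2m},\qquad O_-=[\mathbb 1-(H-E_0)/\Delta]\,O_+ .$$

Then $O_-\le\Pi\le O_+$ and $\langle\psi|O_\pm|\psi\rangle=1$. By Eq. (10), $\operatorname{tr}(\varrho_\eta O_\pm)=\eta+O(n^{1-m}/\Delta+n^{-m})$.

Every Pauli string obeys $\operatorname{tr}(\varrho\Gamma)=\langle3^{|\Gamma|}\chi_\Gamma\,p_\varrho\rangle$ with $\chi_\Gamma(x)=\operatorname{tr}(\Gamma M^s_r)\in\{0,\pm1\}$. The operators $O_\pm$ consist of strings of bounded weight, and the absolute sum of their coefficients is polynomial in $n$. So $\operatorname{tr}(\varrho O_\pm)=\langle g_\pm p_\varrho\rangle$ with polynomially bounded $g_\pm$, and $\mathbb E|\operatorname{tr}[(\hat\varrho-\varrho_\eta)O_\pm]|$ is negligible. As $m$ is arbitrary,

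$$\mathbb E|\operatorname{tr}(\hat\varrho\,\Pi)-\eta|\ \text{ is negligible.}\tag{11}$$

For a unique ground state, $\operatorname{tr}(\hat\varrho\,\Pi)$ is the fidelity, and it remains to evaluate $b$. For ML, $b=q$ and $\eta=F$. For LS, $b^2$ differs from $q^2+q/t$ by $q^2/N_s\le b^2/d$, so $\eta=\Lambda+O(1/d)$. If $t\to\tau$, the binomial variable with mean $qt$ converges to $\mathsf c$ with all its moments, so $tb\to(\mathbb E\,\mathsf c^\alpha)^{1/\alpha}$. ∎

Theorem 2 is proved in SM 4.

*Arbitrary target states.*—We do not claim Eq. (2) for every target. The scale $N_s\sim2^n$, however, is universal. To see this, measure the bias by the error that the mean estimate makes in the measured probabilities themselves:

$$\mathcal B=3^{-n}\sum_{r,s}\big|P^s_{\mathbb E\hat\varrho}(r)-P^s_{\varrho_0}(r)\big|=\langle|\mathbb E\hat p-p_0|\rangle .$$

**Theorem 3.** *There are $C$ and $e_n=\tilde O((2/3)^{n/4})$, depending only on $F$, such that for every pure target mixed with white noise and every $N_s\ge1$,*

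$$\mathcal B_{\rm ML}\le e_n,\qquad\frac1{C(1+t)}-e_n\le\mathcal B_{\rm LS}\le\frac C{1+t}+e_n .$$

*Proof.* For the upper bounds, use the Proposition with $\varrho=\varrho_0$ and $g=\operatorname{sign}(\mathbb E\hat p-p_0)$. For ML, $p_*=p_0$. For LS with $t\ge1$, we have $1\le h(p_0)/p_0\le1+1/(2qt)$, and hence $p_*/p_0=1+O(1/t)$. For $t<1$ the bound $\mathcal B\le2$ suffices.

For the lower bound put $v=1/p_0-1$, so that $|v|\le1/q$ and $\langle p_0v\rangle=0$. By the Cauchy-Schwarz inequality,

$$\langle v\rangle=\langle(1-p_0)^2/p_0\rangle\ge F^2\langle|1-p_\psi|\rangle^2\ge F^2/9 .$$

For the last step, fix the settings and outcomes of the first $n-1$ qubits. The last qubit is then pure, so $p_\psi=w(1\pm u_j)$ for its setting $j$. Here $\vec u$ is a unit vector and $w\ge0$ has average one. The average of $|1-p_\psi|$ over the last qubit is at least $w\sum_j|u_j|/3\ge w/3$.

Now let $\varrho=(1-\delta)\varrho_0+\delta\mathbb 1/d$ with $\delta=q^2\langle v\rangle/[4(1+t)]\le1/4$. Then $p_\varrho=p_0(1+\delta v)$, and $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$ gives

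$$\mathbb E[\Phi(\varrho)-\Phi(\varrho_0)]\le\langle(\theta p_0+1/t)(-\delta v+2\delta^2v^2)\rangle\le-\frac{q^2\langle v\rangle^2}{8t(1+t)} .$$

On the other hand, Eq. (6) with $\pi=p_0$ shows that

$$\Phi(\varrho)-\Phi(\varrho_0)\ge\Phi(\hat\varrho)-\Phi(\varrho_0)\ge-\langle\xi\lambda(\hat p-p_0)\rangle,\qquad\lambda=\theta+\frac1{tp_0}.$$

Taking expectations and using Eq. (7), we obtain

$$\frac{\mathcal B_{\rm LS}}q\ge\Big\langle\frac{\mathbb E\hat p-p_0}{p_0}\Big\rangle\ge\frac{q^2\langle v\rangle^2}{8(1+t)}-\tilde O\big((1+t)\omega\big).$$

This proves the claim for $t\le(3/2)^{n/4}$. For larger $t$ the term $1/[C(1+t)]$ can be absorbed in $e_n$. ∎

*Conclusion.*—White noise leaves only a few counts in most outcomes. LS assigns to these outcomes their root mean square count, and normalization takes the excess from the target. For the states considered here, this mechanism determines the many-qubit fidelity completely. The theorem of Ref. [3] remains in force, but physicality fixes neither the size nor the sign of the error. Under the same constraint and with $F=0.8$, $\tau=6.25$, Eq. (3) gives $0.75$ for LS, $0.80$ for ML and $0.86$ for the Hellinger fit.

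Our results assume white noise, and they make no statement about nonlinear quantities such as the negativity. We also leave open whether ML recovers the coherence of the GHZ state at fixed $N_s$. Equation (11) shows that it recovers the total population of the two GHZ components.

## References

[1] Z. Hradil, Phys. Rev. A **55**, R1561 (1997).

[2] D. F. V. James, P. G. Kwiat, W. J. Munro, and A. G. White, Phys. Rev. A **64**, 052312 (2001).

[3] C. Schwemmer, L. Knips, D. Richart, H. Weinfurter, T. Moroder, M. Kleinmann, and O. Gühne, Phys. Rev. Lett. **114**, 080403 (2015), arXiv:1310.8465.

[4] J. Shang, H. K. Ng, and B.-G. Englert, arXiv:1405.5350.

[5] T. Sugiyama, P. S. Turner, and M. Murao, arXiv:1205.2976.

[6] T. L. Scholten and R. Blume-Kohout, New J. Phys. **20**, 023050 (2018).

[7] A. Acharya, T. Kypraios, and M. Guţă, arXiv:1901.07991.

[8] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp, J. Phys. A **53**, 204001 (2020).

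[9] K. J. Mighell, Astrophys. J. **518**, 380 (1999).

[10] P. J. Humphrey, W. Liu, and D. A. Buote, Astrophys. J. **693**, 822 (2009), arXiv:0811.2796.

[11] N. K. Langford, arXiv:1212.2982.

[12] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, arXiv:2507.22001.

[13] N. Cressie and T. R. C. Read, J. R. Stat. Soc. B **46**, 440 (1984).

[14] S. van de Geer, *Empirical Processes in M-Estimation* (Cambridge University Press, 2000).

[15] M. Cramer *et al.*, Nat. Commun. **1**, 149 (2010).

[16] J. A. Tropp, *The expected norm of a sum of independent random matrices: An elementary approach*, arXiv:1506.04711.

[17] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

---

# Supplemental Material

## SM 1: Fluctuations of the counts

Here we prove the Lemma. Let $c$ be binomial with mean $\mu$, and put $\mu_-=\min(\mu,1)$ and $\mu_+=\max(\mu,1)$. Then

$$\mathbb Ec^\alpha\ge\mu_-\mu_+^\alpha/C,\qquad\mathbb Ec^{2\alpha}\le C\mu_-\mu_+^{2\alpha},\qquad\mathbb Ee^{c/\mu_+}\le C.\tag{S1}$$

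The first bound follows from $\Pr(c\ge1)\ge\mu/2$ for $\mu\le1$, and from the Paley-Zygmund bound $\Pr(c\ge\mu/2)\ge1/8$ for $\mu\ge1$. The second follows from $\mathbb Ec^j\le C(\mu+\mu^j)$ with $j=\lceil2\alpha\rceil$, using $c^{2\alpha}\le c^j$ for $\mu\le1$ and Jensen's inequality for $\mu\ge1$. The third follows from $\mathbb Ee^{yc}\le\exp[\mu(e^y-1)]$.

All counts have $\mu\ge qt$. Equation (S1) and a union bound over the $6^n$ outcomes therefore give

$$\mathbb E\xi_x^2\le C(1+1/t),\qquad(\mathbb E\max_x\xi_x^2)^{1/2}\le Cn^\alpha(1+1/t).$$

Consider the matrices $W_s=\sum_r(\xi_{s,r}-1)\,g(s,r)M^s_r$. They are independent, centered and Hermitian. For such $d\times d$ matrices, Ref. [16] shows that

$$\mathbb E\Big\|\sum_sW_s\Big\|\le\Big(C\log d\,\Big\|\sum_s\mathbb EW_s^2\Big\|\Big)^{1/2}+C\log d\,\big(\mathbb E\max_s\|W_s\|^2\big)^{1/2}$$

with a universal constant. The projectors of one setting are orthogonal. Thus $\|\mathbb EW_s^2\|\le C(1+1/t)$ and $\|W_s\|\le C\max_x|\xi_x-1|$, whatever the correlations within a setting. For $W=|S|^{-1}\sum_{s\in S}W_s$ it follows that

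$$\mathbb E\|W\|\le C\sqrt n\,\omega_S+Cn^{1+\alpha}\omega_S^2 .$$

Since $\langle(\xi-1)gp_\varrho\rangle_S=\operatorname{tr}(\varrho W)$, this bounds the first term of Eq. (7). The second term is the case $\varrho=\varrho_0$ with $g$ replaced by $g\pi/p_0$.

To prove Eq. (8), we may replace $g$ by $\xi g$ on its left side, at a cost $\tilde O(\omega_S)$. By Eq. (5) and the Cauchy-Schwarz inequality,

$$\mathbb E\langle\xi|\hat p-\pi|\rangle_S\le C\sqrt{\mathbb E\langle\xi D(\pi,\hat p)\rangle_S}\,\sqrt{\mathbb E\langle\xi(\hat p+\pi)\rangle_S}.$$

The last factor is bounded by Eq. (7). ∎

## SM 2: Signal and background

Here we prove Eq. (9) and the bounds on $p_*$. For ML there is nothing to show, since $h(z)=z$ and $p_*=p_\eta=p_0$.

For LS, the function (4) is increasing and concave with $h(0)=0$. Hence $h(p_0)\le bp_0/q$ and $\langle h(p_0)\rangle\ge b$, so that $p_*\le p_0/q$. Subadditivity and $b\ge\sqrt{q/t}$ give

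$$h(q+z)\le b+z+\sqrt{z/t}\le b+z+b\sqrt{z/q}.$$

Jensen's inequality gives $h(y)\ge y$, and thus $h(q+z)\ge\max(b,z)\ge b+z-\sqrt{bz}$. This proves Eq. (9).

Now let $\alpha$ be arbitrary and let $t$ lie in a compact subset of $(0,\infty)$. By Eq. (S1), $h(y)/y$ is bounded above and below for $y\ge q$. Therefore $p_*$, $p_\eta$ and $p_0$ agree up to constant factors. For $c$ with mean $\mu=ty\ge qt$, the central moments of the binomial distribution give

$$|\mathbb E(c/\mu)^\alpha-1|\le C\,\mathbb E\big(|c/\mu-1|+|c/\mu-1|^{\max(1,\alpha)}\big)\le C/\sqrt\mu .$$

Hence $|h(y)-y|\le C\sqrt y$, which proves Eq. (9) for $z\ge1$.

For $z\le1$ we use $\partial_\mu\mathbb Ec^\alpha=\mathbb E[(c'+1)^\alpha-c'^\alpha]$, where $c'$ has one trial fewer than $c$. This derivative is bounded, and $\mathbb Ec^\alpha$ is bounded above and below. So $|h(q+z)-b|\le Cz$. ∎

## SM 3: Outcomes of few-body ground states

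Here we prove Eq. (10). Call a sum of operators *extensive* if each term acts on a bounded number of sites and the norms of the terms acting on any one site have a bounded sum. The commutator of two extensive sums is extensive.

Expand a product of a fixed number of extensive sums, and link two factors of a term if their supports overlap. The terms with $j$ connected components have total norm $O(n^j)$, because summing over the first factor of a component gives $O(n)$ and summing over each further one gives $O(1)$. In $\operatorname{tr}(H^{2m})/d$, a term with an isolated factor vanishes. Hence $j\le m$, which is the second part of Eq. (10).

For the first part, consider the single-shot energy estimate [17]

$$G(x)=\sum_\Gamma G_\Gamma(x),\qquad G_\Gamma=a_\Gamma3^{|\Gamma|}\chi_\Gamma .$$

The same counting gives $\langle G^{2m}\rangle=O(n^m)$. We claim that also

$$\langle p_\psi\,(G-E_0)^{2m}\rangle=O(n^m).\tag{S2}$$

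Let $V=3^{-1/2}\sum_{i=1}^6|i\rangle\langle\phi_i|$, where the $\phi_i$ are the six Pauli eigenstates of a qubit. This is an isometry from $\mathbb C^2$ to $\mathbb C^6$. Put $\Psi=V^{\otimes n}\psi$ and regard $G$ as a diagonal operator. The left side of Eq. (S2) is then $\|(G-E_0)^m\Psi\|^2$.

Let $Q_\Gamma$ be the product of the projectors $VV^\dagger$ on the support of $\Gamma$. We have $Q_\Gamma\Psi=\Psi$ and $Q_\Gamma G_\Gamma Q_\Gamma\Psi=V^{\otimes n}a_\Gamma\Gamma\psi$. Since $H\psi=E_0\psi$,

$$(G-E_0)\Psi=R\Psi,\qquad R=\sum_\Gamma R_\Gamma,\qquad R_\Gamma=G_\Gamma-Q_\Gamma G_\Gamma Q_\Gamma .$$

The sum $R$ is extensive. Because $Q_\Gamma R_\Gamma Q_\Gamma=0$, a product with an isolated factor $R_\Gamma$ has zero expectation value in $\Psi$.

Assign grade one to $R$ and grade two to any other extensive sum. In the identity

$$(G-E_0)A_1\cdots A_l\Psi=A_1\cdots A_lR\Psi+\sum_iA_1\cdots[G,A_i]\cdots A_l\Psi$$

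the total grade of each product rises by at most one. By induction, $(G-E_0)^m\Psi$ is a sum of a bounded number of vectors $A_1\cdots A_l\Psi$ of grade at most $m$. The squared norm of such a vector has grade at most $2m$, and in a nonvanishing term every connected component has grade at least two. Thus $j\le m$, and Eq. (S2) follows.

Finally, let $\mathcal A=\{x:G(x)\le E_0/2\}$. Since $|E_0|\ge n/C$, Markov's inequality shows that $\langle1_{\mathcal A}\rangle$ and $\langle p_\psi1_{\mathcal A^c}\rangle$ are both $O(n^{-m})$. By the Cauchy-Schwarz inequality,

$$\kappa\le\langle1_{\mathcal A}\rangle^{1/2}+\langle p_\psi1_{\mathcal A^c}\rangle^{1/2}.$$

As $m$ is arbitrary, $\kappa$ is negligible. ∎

## SM 4: The GHZ state

Here we prove Theorem 2. Write $|\psi\rangle\langle\psi|=(\Pi+\Omega)/2$, where $\Pi$ projects onto the span of $|0\cdots0\rangle$ and $|1\cdots1\rangle$, and $\Omega=|0\cdots0\rangle\langle1\cdots1|+\text{h.c.}$ The operator $\Pi$ is the ground space projector of $H=-\sum_jZ_jZ_{j+1}$, so Eq. (11) applies to it. It remains to find $\operatorname{tr}(\hat\varrho\,\Omega)$.

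The settings with exactly $k$ measurements of $Z$ form a fraction $\nu_k=\binom nk2^{n-k}/3^n$ of all settings. The function $p_\psi$ is as follows.

- For $k\ge1$, $p_\psi=2^{k-1}I$. Here $I(x)=1$ if all $Z$ outcomes agree, and $I(x)=0$ otherwise.
- For $k=0$ and an odd number of $Y$ measurements, $p_\psi=1$.
- On the set $S$ of the remaining $2^{n-1}$ settings, $p_\psi=1+\chi$, where $\chi=\pm1$ is the value of the measured GHZ stabilizer.

The operator $\Omega$ is the average of these stabilizers, so $\operatorname{tr}(\varrho\Omega)=\langle\chi p_\varrho\rangle_S$. For a reference function $\pi$ put $B=\langle\xi D(\pi,\hat p)\rangle$. If $N_s$ grows exponentially, then $\omega_S^2=2/d+2/N_s$ is exponentially small, and Eq. (8) gives

$$\mathbb E|\operatorname{tr}(\hat\varrho\,\Omega)-\langle\chi\pi\rangle_S|\le C\sqrt{(3/2)^n\,\mathbb EB}+\tilde O(\omega_S).\tag{S3}$$

*Maximum likelihood.* Take $\pi=p_0$, for which $\langle\chi\pi\rangle_S=F$. The proof of the Proposition gives $\mathbb EB=\tilde O(\omega)$. Moreover,

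$$(3/2)^{n}\omega=\sqrt{(3/4)^n+(3/2)^n/N_s}$$

is exponentially small for $N_s\ge A^n$. This proves the statement on ML.

*Least squares.* Fix $t_0>0$. For $t<t_0$ we have $\Lambda\le\sqrt{t_0/q}$ and $0\le\hat F_{\rm LS}\le\operatorname{tr}(\hat\varrho\,\Pi)$. Equation (11) then gives $\mathbb E|\hat F_{\rm LS}-\Lambda|\le\sqrt{t_0/q}+o(1)$. Since $t_0$ is arbitrary, it suffices to treat $t\ge t_0$, with constants depending on $t_0$. In this range

$$\omega\le C3^{-n/2},\qquad\theta=1-O(1/d),\qquad h(z)=\sqrt\theta\,z+O(1).$$

Equation (S3) requires $\mathbb EB\ll(2/3)^n$, which is more than the proof of Theorem 1 provides. We reach this accuracy in three steps.

*Step 1: Choice of the reference state.* For $\beta\in[F/2,2F]$ put $a=\beta/(\beta+b)$ and $\pi=ap_\psi+1-a$. Up to a constant factor, which we drop, the function $\lambda$ of Eq. (6) is

$$\lambda=\Big[\frac{h(q+Fp_\psi)}{b+\beta p_\psi}\Big]^2 .$$

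It is bounded above and below, and it equals one where $p_\psi=0$. For $k\ge1$ we can therefore write $\lambda=1+\varepsilon_kI$, with

$$\varepsilon_k=\varepsilon_\infty+O(2^{-k}),\qquad\varepsilon_\infty=\theta F^2/\beta^2-1 .$$

Since $\sum_k\nu_k2^{-k}=(5/6)^n$, the sum $\sum_{k\ge1}\nu_k\varepsilon_k$ is positive at $\beta=F/2$ and negative at $\beta=2F$. We choose $\beta$ such that

$$\sum_{k\ge1}\nu_k\varepsilon_k=0 .\tag{S4}$$

Then $\varepsilon_\infty$, $\beta-F$ and $a-\eta$ are all $O((5/6)^n)$. As $\pi$ belongs to a state, the optimality of $\hat\varrho$ and Eq. (6) give

$$B/C_0\le\langle\xi\lambda(\hat p-\pi)\rangle\tag{S5}$$

for a constant $C_0$.

*Step 2: Settings with $k\ge1$.* The coefficients $\varepsilon_k$ are too large for small $k$. But the $Z$ correlations seen in such a setting are also seen in settings with more $Z$ measurements, so we can move these terms there.

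Let $k_0=\lfloor n/3\rfloor$ and $\nu_+=\sum_{k\ge k_0}\nu_k$, which tends to $1/2$. For an outcome with $k\ge k_0$ and for $1\le j<k_0$, let $U_j(x)$ be the fraction of the $j$-element subsets of the $Z$-measured qubits on which all outcomes agree. Define

$$\gamma=\varepsilon_kI+\frac1{\nu_+}\sum_{1\le j<k_0}\nu_j\varepsilon_jU_j\qquad(k\ge k_0),$$

and set $\gamma=U_j=0$ for $k<k_0$. For any state $\varrho$, the average of $U_jp_\varrho$ over the settings with a given $k\geq k_0$ is the probability that $Z$ measurements on $j$ random qubits agree. The same holds for the average of $Ip_\varrho$ over the settings with $k=j$. Hence

$$\langle1_{k\ge1}\lambda(\hat p-\pi)\rangle=\langle\gamma(\hat p-\pi)\rangle .\tag{S6}$$

The function $\gamma$ is small. Where $k\ge k_0$ and $I=1$, all $U_j$ equal one, and Eq. (S4) gives

$$\gamma=\varepsilon_k-\frac1{\nu_+}\sum_{j\ge k_0}\nu_j\varepsilon_j=O(2^{-n/3}).$$

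Where $I=0$, we have $\pi\le1$ and $|\gamma|\le C(5/6)^n$. Since $\langle U_j^2\rangle\le\langle U_j\rangle\le2^{1-j}$, Minkowski's inequality yields

$$\langle(1-I)\gamma^2\rangle^{1/2}\le C\sum_j\nu_j\big[2^{-j}+(5/6)^n\big]2^{-j/2}\le C\,(0.785)^n .$$

Here we used $(2+2^{-3/2})/3<0.785$ and $\tfrac56(2+2^{-1/2})/3<0.785$. As both $4^{-1/3}$ and $0.785^2$ are below $0.63$,

$$\langle\pi\gamma^2\rangle\le C\,(0.63)^n,\qquad\max|\gamma|\to0 .$$

For large $n$ we then have, at every outcome,

$$|\gamma|\,|\hat p-\pi|\le\frac{D(\pi,\hat p)}{2C_0}+C\pi\gamma^2 .\tag{S7}$$

Indeed, $D=(\hat p-\pi)^2/\hat p$. If $\hat p\ge2\pi$, then $|\hat p-\pi|\le2D$, and the smallness of $\gamma$ suffices. If $\hat p<2\pi$, then $|\hat p-\pi|\le\sqrt{2\pi D}$, and we use the inequality of arithmetic and geometric means.

*Step 3: Settings with $k=0$.* Outside $S$ the function $\lambda$ is constant on these settings and contributes nothing. On $S$ it equals $1$ for $\chi=-1$, and $\lambda_+=[h(q+2F)/(b+2\beta)]^2$ for $\chi=1$. Therefore

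$$T:=\langle1_{k=0}\lambda(\hat p-\pi)\rangle=\frac{\nu_0}4(\lambda_+-1)\,[\operatorname{tr}(\hat\varrho\,\Omega)-a],\qquad\nu_0=(2/3)^n .$$

From $h'\ge\sqrt\theta$ we get $h(q+2F)\ge b+2F\sqrt\theta$, and so $\lambda_+-1\ge-C(5/6)^n$. Together with $\Omega\le\Pi$ this gives

$$T\le C(2/3)^n\big[\,|\operatorname{tr}(\hat\varrho\,\Pi)-a|+(5/6)^n\big].\tag{S8}$$

The bracket has negligible expectation by Eq. (11).

We now combine the steps. By Eqs. (7) and (S6), the right side of Eq. (S5) equals $\langle\xi\gamma(\hat p-\pi)\rangle+T$, up to an error of mean absolute value $\tilde O(\omega)$. Equation (S7) bounds the first term by $B/(2C_0)+C\langle\xi\pi\gamma^2\rangle$. Moving $B/(2C_0)$ to the left and taking expectations gives

$$\mathbb EB\le2C_0\,\mathbb ET+C\,(0.63)^n+\tilde O(3^{-n/2}).$$

Both $0.63$ and $3^{-1/2}$ are smaller than $2/3$. With Eq. (S8) it follows that $(3/2)^n\mathbb EB$ is negligible. Equation (S3) then shows that $\operatorname{tr}(\hat\varrho\,\Omega)-a\to0$ in mean. Since $a-\eta\to0$ and $\eta-\Lambda\to0$, this and Eq. (11) prove the statement on LS. ∎

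## SM 5: Non-parametric bootstrapping

**Corollary.** *Let $\psi$ be a few-body ground state or the GHZ state. Draw $N_s$ new events per setting from the observed frequencies, and let $\hat F^*_{\rm LS}$ be the LS fidelity of the resampled data. Then $\mathbb E|\hat F^*_{\rm LS}-\Lambda(F,t/2)|\to0$ uniformly in $N_s\geq 1$, where the expectation is over both the data and the resampling.*

*Proof.* The resampled counts $c^*$ have the same means as the original ones and remain independent between settings. They obey Eq. (S1) for $\alpha=2$. The first bound holds because $\mathbb Ec^{*2}\ge\max(\mu,\mu^2)$, and the other two follow by applying the binomial bounds twice. The Lemma therefore holds for the weights $\xi=c^{*2}/\mathbb Ec^{*2}$.

Equation (4) is replaced by

$$h(z)^2=\theta^2z^2+(1+\theta)z/t .$$

This has the same form, with $\theta'=\theta^2$ and $t'=t/(1+\theta)$, and it still satisfies $h(z)\ge z$. Since $1-\theta'\le2/N_s$ and $t/2\le t'\le t$, the proofs of Theorems 1(a) and 2 apply unchanged. They give $\mathbb E|\hat F^*_{\rm LS}-\eta|\to0$ with $\eta=F/[F+h(q)]$.

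For $N_s\ge\sqrt d$ we have $h(q)^2=(q^2+2q/t)[1+O(d^{-1/2})]$. For $N_s<\sqrt d$, both $\eta$ and $\Lambda(F,t/2)$ are $O(d^{-1/4})$. In either case $\eta-\Lambda(F,t/2)\to0$. ∎
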